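# Under ETH, approximation schemes for scheduling with one non-renewable resource need an exponent quadratic in the number of supply dates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider makespan minimization on a single machine whose jobs consume one raw material, supplied at $q$ dates. Assuming the Exponential Time Hypothesis (ETH), we prove that there is a constant $c>0$ such that, for every fixed $q\ge 6$, no $(1+\varepsilon)$-approximation scheme runs in time $(1/\varepsilon)^{cq^2}$ times a polynomial in the input length. Earlier lower bounds on this exponent were at most linear in $q$. We also show that, under ETH, the least $\gamma$ for which some scheme runs in time $2^{q^\gamma\,\mathrm{polylog}(|I|/\varepsilon)}$ on every instance $I$ is $\gamma=2$. The same results hold for the delivery tardiness problem with the shifted objective, and for the time-invariant incremental knapsack problem.

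*Keywords:* Non-renewable resources, approximation schemes, Exponential Time Hypothesis, incremental knapsack

## 1. Introduction

This paper is about the cost of accuracy in single machine scheduling with one non-renewable resource. Györgyi and Kis [12] showed that with two supply dates, minimizing the makespan is essentially the knapsack problem, and so it has a fast FPTAS. They also showed that a second resource rules out an FPTAS unless $\mathcal P=\mathcal{NP}$. They asked what happens with one resource and more dates.

There is a natural guess. With $q$ dates, a schedule has to satisfy $O(q)$ linear constraints, and the exact dynamic program has an exponent linear in $q$. One would expect rounding to turn this program into a scheme of running time $(n/\varepsilon)^{O(q)}$, as it does for scheduling on $q$ parallel machines. Rounding does achieve this if the supplies may be exceeded by a factor $1+\varepsilon$.

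We prove that, under ETH, the guess is wrong when the supplies must be respected. The exponent then grows with the number of *pairs* of supply dates.

We first define the problems.

### 1.1. Knapsack Problems

An instance of the time-invariant *Incremental Knapsack Problem* ($IKP_q$) consists of $n$ items with profits $p_j$ and weights $a_j$, and capacities $B_1\le\dots\le B_q$. A solution is a chain $K_1\subseteq\dots\subseteq K_q$ of item sets with $a(K_\ell)\le B_\ell$ for every $\ell$. The value $\sum_\ell p(K_\ell)$ is to be maximized. Here and below, $f(K):=\sum_{j\in K}f_j$.

### 1.2. Resource Scheduling Problems

We use the problem names of [12]. In the *Material consumption problem* with one material ($MCP^1_q$), $n$ jobs are processed on one machine without preemption. Job $j$ takes time $p_j\in\mathbb Z_+$, and removes $a_j\in\mathbb Z_+$ units from the stock when it starts. At the dates $0=u_1<\dots<u_q$ the stock receives $b_1,\dots,b_q$ units, and it may never become negative. All data are non-negative integers. The minimum makespan is denoted by $C^*_{\max}$. We write $P:=\sum_j p_j$ and $B_\ell:=b_1+\dots+b_\ell$.

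In the *Delivery tardiness problem* ($DTP^1_q$), job $j$ produces $a_j$ units when it completes, and a total of $B_\ell$ units is due by time $u_\ell$. As in [12], the objective is the shifted maximum tardiness $T_{\max}+u_q-u_1$.

**Assumption 1.** We have $P>0$ and $B_q=\sum_j a_j$. The last supply in $MCP^1_q$ and the first shipment in $DTP^1_q$ are positive.

### 1.3. Results

Let $|I|$ be the length of the input. Assuming ETH, there is an absolute constant $c>0$ such that (i) and (ii) hold for each of $MCP^1_q$, $DTP^1_q$ and $IKP_q$.

(i) For every fixed $q\ge6$, no approximation scheme runs in time $(1/\varepsilon)^{cq^2}\mathrm{poly}(|I|)$, whatever the degree of the polynomial.

(ii) If $q$ is part of the input, no approximation scheme runs in time $2^{cq^2+\mathrm{polylog}(|I|/\varepsilon)}$. Neither does any run in time $2^{q^{\gamma}\mathrm{polylog}(|I|/\varepsilon)}$ with a constant $\gamma<2$.

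These are our main results. A short unconditional complement shows that the power 2 in (ii) cannot be raised.

(iii) Each of the three problems has an approximation scheme of running time $(|I|/\varepsilon)^{O(q^2\log n)}$.

We do not decide whether $MCP^1_3$ has an FPTAS, which is one of the questions in [12]. Result (i) says that, under ETH, any FPTAS for $q$ dates has degree $\Omega(q^2)$ in $1/\varepsilon$.

| Task | Running time | Source |
|---|---|---|
| Exact solution | $(PB_q+1)^{O(q)}$ | [11], Section 4 |
| Ratio $1+\varepsilon$, supplies multiplied by $1+\varepsilon$ | $(n/\varepsilon)^{O(q)}$ | Section 4 |
| Ratio $1+\varepsilon$, supplies respected | $(n/\varepsilon)^{O(q^2\log n)}$ | Section 7 |
| Ratio $1+\varepsilon$, supplies respected | not $(1/\varepsilon)^{cq^2}$ for $q\ge 6$, under ETH | Section 6 |

*Table 1: Bounds for $MCP^1_q$. Factors polynomial in the input length are omitted.*

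Section 2 reviews earlier work, and Sections 3 and 4 collect definitions and basic facts. In Section 5 we turn formulas into systems of equations laid out on a grid. In Section 6 we turn such systems into scheduling instances, and prove (i) and (ii). Section 7 proves (iii), and Section 8 lists open problems.

## 2. Previous work

Scheduling with non-renewable resources goes back to Carlier and Rinnooy Kan [6]. Grigoriev et al. [10] gave complexity results and constant-factor approximations for one machine. Györgyi and Kis [11] found a pseudo-polynomial algorithm and a PTAS for $MCP^1_q$ with fixed $q$, and an FPTAS for $q=2$. They related the problem to knapsack problems in [12], and gave further approximation schemes in [13, 14]. Jaykrishnan and Levin [18] gave an EPTAS for a parallel machine problem with one resource.

The incremental knapsack problem is strongly NP-hard when $q$ is part of the input [4]. Approximation schemes for it appear in [1, 4, 7, 8].

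The closest lower bound is due to Bentert et al. [3], who reduced Bin Packing with $q$ bins to $MCP^1_q$ with $a_j=p_j$. Together with the bound of Jansen et al. [17] for Bin Packing, this forces an exponent $\Omega(q/\log q)$ under ETH. Bringmann et al. [5] removed the logarithm for Bin Packing. This route cannot give more than a linear exponent, since instances with $a_j=p_j$ are solvable in time $P^{O(q)}\mathrm{poly}(|I|)$.

We use several known tools. Routing a formula through a small network is the method of Marx [20]; see also [19]. Our way of confining a job to two periods is the usual proof that any two vertices of a four-dimensional cyclic polytope are adjacent [9]. The algorithm in Section 7 is the dominance method of Nemhauser and Ullmann [22], analysed with the counting argument of Natarajan [21] and Haussler and Long [15]. The new ingredient is identity (3) in Section 6, which makes the $q$ supply inequalities enforce many independent equations.

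## 3. Approximation schemes and the Exponential Time Hypothesis

An *approximation scheme* is a deterministic algorithm that, given an instance and $0<\varepsilon\le1$, returns a feasible solution whose value is within a factor $1+\varepsilon$ of the optimum. It is an FPTAS if its running time is polynomial in $|I|$ and $1/\varepsilon$.

A *Strict reduction* maps instances forward and solutions back in polynomial time, without worsening the approximation ratio.

**Lemma 1** ([12, Section 5]). *There are Strict reductions from $MCP^1_q$ to $DTP^1_q$ and back. They preserve $n$ and $q$, and increase the input length at most polynomially.*

Call a CNF formula *sparse* if each clause has one, two or three literals, on distinct variables, and each variable occurs in at most three clauses. By [16, 23], ETH is equivalent to the following statement; see [19, Hypothesis 2.1].

**ETH.** *There is $\eta>0$ such that satisfiability of sparse formulas with $\nu$ variables cannot be decided in time $O(2^{\eta\nu})$.*

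## 4. Preliminaries

An *assignment* $x$ gives each job $j$ a *period* $x_j\in\{1,\dots,q\}$. For a function $f$ on the jobs, we define the *period sums* and the *prefix sums*
$$f_x[\ell]:=\sum_{j:\,x_j=\ell}f(j),\qquad f_x[\le\ell]:=\sum_{j:\,x_j\le\ell}f(j).$$
An assignment is *feasible* if $a_x[\le\ell]\le B_\ell$ for all $\ell$. Let
$$C(x):=\max_{1\le \ell\le q}\bigl(u_\ell+P-p_x[\le\ell-1]\bigr).$$
Note that $C(x)\ge P$. The next two observations are standard.

**Observation 1.** *$C^*_{\max}$ is the minimum of $C(x)$ over the feasible assignments. A feasible $x$ can be turned in polynomial time into a schedule of makespan at most $C(x)$.*

*Proof.* Given a schedule, let $x_j$ be the last $\ell$ such that job $j$ starts no earlier than $u_\ell$. Then $x$ is feasible, and period $q$ is non-empty by Assumption 1. The jobs of periods $\ell,\dots,q$ start no earlier than $u_\ell$, so the makespan is at least $C(x)$.

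Conversely, given a feasible $x$, process the jobs in the order of their periods, each as early as possible but not before $u_{x_j}$. The stock stays non-negative, and the makespan is at most $C(x)$. □

**Observation 2.** *$MCP^1_q$ can be solved in time $(PB_q+1)^{O(q)}\mathrm{poly}(|I|)$. If the supplies may be multiplied by $1+\varepsilon$, then a schedule of makespan at most $(1+\varepsilon)C^*_{\max}$ can be found in time $(n/\varepsilon+1)^{O(q)}\mathrm{poly}(|I|)$.*

*Proof.* Insert the jobs one by one, and keep one partial assignment for each vector of the $2q$ prefix sums of $p$ and $a$. Discard a vector if its $\ell$th sum of requirements exceeds $B_\ell$ for some $\ell$. This proves the first claim.

For the second, round each $p_j$ down to a multiple of $\varepsilon P/n$. In the $\ell$th sum of requirements, round each $a_j$ down to a multiple of $\varepsilon B_\ell/n$, unless $B_\ell=0$. Every coordinate now has at most $n/\varepsilon+1$ values, and the errors are at most $\varepsilon P$ and $\varepsilon B_\ell$, respectively. □

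We shall pack several integers into one by means of the following fact.

**Observation 3.** *Let $M\ge2$ and $d_0,\dots,d_m$ be integers with $|d_i|\le M/2$ and $d_m\neq0$. Then $\sum_i d_iM^i$ is non-zero and has the sign of $d_m$.*

*Proof.* We have $|\sum_{i<m}d_iM^i|\le \frac M2\cdot\frac{M^m-1}{M-1}<M^m$. □

Finally, we need the rearrangeability of the Beneš network.

**Lemma 2** ([2]). *Every permutation of $\{0,1\}^H$ is a composition of $2H-1$ permutations, each of which alters only one coordinate. These coordinates are $1,2,\dots,H,\dots,2,1$, in this order. The factors can be computed in time polynomial in $2^H$.*

## 5. Reductions from satisfiability to grid systems

Let $k=2^h$, and index the rows and the columns of a $k\times k$ grid by $\mathbb Z_2^h$. Fix a non-empty set $\Gamma\subseteq\mathbb Z_2^h$. A *type* is an element of $\{\text{row},\text{column}\}\times\Gamma$. We define *links* as follows.

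- A link of type $(\text{row},\xi)$ is a set of cells $\{(\rho,\kappa),(\rho,\kappa+\xi)\}$.
- A link of type $(\text{column},\xi)$ is a set of cells $\{(\rho,\kappa),(\rho+\xi,\kappa)\}$.

The links of any one type partition the grid. For $\xi=0$ a link is a single cell, and we distinguish the row link from the column link on that cell.

A *grid system* with parameters $(k,\Gamma,\lambda)$ has a set $V$ of 0–1 variables, each placed in a cell, and a set of linear equations with the following properties.

1. Each equation has at most five variables, coefficients $\pm1$, and a right-hand side in $\{0,1,2,3\}$.
2. Each equation is attached to one link, which contains the cells of all its variables.
3. At most $\lambda$ equations are attached to any link.

In Section 6 the number of dates will be proportional to $k$, and the number of bits of $P$ roughly proportional to $|\Gamma|\lambda$. The next lemma makes this product small.

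**Lemma 3.** *Let $\varphi$ be a sparse formula with $\nu$ variables, and let $k=2^h$. In each of the following cases one can construct, in time $\mathrm{poly}(\nu,k)$, a grid system that is solvable if and only if $\varphi$ is satisfiable.*

*i) For any $k$, a system with $|\Gamma|=k$, $|V|=O(\nu)$ and $\lambda\le108\nu/k^3+120k$.*

*ii) For $k^2\ge3\nu$, a system with $|\Gamma|=h$, $|V|=O(\nu h)$ and $\lambda\le38$.*

*Proof.* We place every variable and every clause of $\varphi$ in a cell. For every occurrence of a variable in a clause, we choose a walk along links from the cell of the variable to the cell of the clause.

Each step of a walk creates a new copy of the variable in the cell reached. An equation, attached to the link used, says that this copy equals the previous one. Each clause gets two more variables $z',z''$ in its cell, and the equation
$$(\text{sum of its literals})+z'+z''=3.$$
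The literals refer to the last copies, and a negated copy $z$ is written as $1-z$. This equation can be satisfied exactly when some literal is true. Thus the system is equivalent to $\varphi$. It remains to choose the cells and the walks, and to attach the clause equations.

i) Let $\Gamma=\mathbb Z_2^h$. Spread the variables of $\varphi$ evenly over the cells. Then at most $\Delta:=3\lceil\nu/k^2\rceil$ walks start in any cell.

Say that two clauses conflict if they contain variables from a common cell. A clause conflicts with fewer than $3\Delta$ others, so the clauses can be greedily coloured with $3\Delta$ colours such that conflicting clauses differ. Spread the colours evenly over the cells, and put each clause in the cell of its colour. At most three walks lead from a given cell to the clauses of a given colour. Hence the number of walks with a given first and last cell is at most
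$$\mu:=3\lceil3\Delta/k^2\rceil\le27\nu/k^4+30.$$

A walk from $(\rho,\kappa)$ to $(\rho',\kappa')$ takes a row link to $(\rho,\kappa')$, and then a column link. A given link is used for at most $2k$ ordered pairs of end cells, so by at most $2k\mu$ walks. Attach each clause equation to the last link of one of its walks. Then $\lambda\le4k\mu$.

ii) Let $\Gamma$ consist of the $h$ unit vectors. The links are then the edges of the cube $\{0,1\}^{2h}$. There are at most $3\nu$ clauses, so we can put the variables in distinct cells, and the clauses in distinct cells.

Divide the occurrences into nine classes, by their index among the occurrences of the variable and their position in the clause. Each class defines a partial injection on the cells. Extend it to a permutation, and take the walks given by Lemma 2, omitting steps that do not move. In each class, a link is used in at most two of the factors, and by at most two walks in each. This gives at most 36 equations per link. Attach each clause equation to any link containing its cell, which adds at most two more. □

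## 6. Reduction from grid systems to $MCP^1_q$

Fix a grid system with parameters $(k,\Gamma,\lambda)$, and a number $q\ge6k$. Rows and columns will be represented by periods. A variable will be represented by a job that goes either to the period of its row or to that of its column.

The processing times must be short numbers, so they can express only a few equations per period. The requirements may be long numbers, with room for all the equations. However, a supply constraint is only an inequality, and slack in one digit frees all the lower digits. We shall arrange that the prefix sums of each digit have a fixed total. Then slack at one date forces a violation at another.

**Merging the equations of a link.** Number the equations attached to each link by $0,1,\dots$. Multiply the $i$th equation by $16^i$, and add them up. For a link $L$ of type $t$, write the result as
$$\sum_{v\in L}m_t(v)z_v=\sigma(L),\tag{1}$$
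where $v\in L$ means that the cell of $v$ belongs to $L$. The coefficient $m_t(v)$ is well defined, since $v$ lies in exactly one link of type $t$. We have $|m_t(v)|,|\sigma(L)|\le16^\lambda$.

For a 0–1 vector $z$, the two sides of an original equation differ by at most 8. By Observation 3, $z$ solves the grid system if and only if (1) holds for every link.

**Periods and jobs.** Give each row $\rho$ its own three consecutive periods $\ell_\rho,\ell_\rho+1,\ell_\rho+2$ among $1,\dots,3k$. Give each column $\kappa$ its own three consecutive periods $\ell'_\kappa,\ell'_\kappa+1,\ell'_\kappa+2$ among $3k+1,\dots,6k$. Every job $j$ has two *ends* $e_j\le e'_j$, which are periods.

- For each variable $v$ in a cell $(\rho,\kappa)$, and each $i,i'\in\{0,1,2\}$, there is a *carrier* job $(v,i,i')$ and a *twin* of it. Both have the ends $\ell_\rho+i$ and $\ell'_\kappa+i'$.
- For each period $\ell\in\{1,\dots,q\}$ there is an *anchor* job, with both ends equal to $\ell$.

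Thus $n=18|V|+q$. Let $(s_0,s_1,s_2):=(1,-2,1)$. For a type $t$, put $\mu_t(j):=s_is_{i'}m_t(v)$ if $j$ is the carrier $(v,i,i')$, and $\mu_t(j):=0$ for twins and anchors.

**Attributes.** We define three kinds of integer functions on the jobs, called *attributes*.

First, $g_0(j),\dots,g_4(j)$ are given by
$$(X-e_j)^2(X-e'_j)^2=\sum_{d=0}^4g_d(j)X^d.\tag{2}$$
In particular, $g_4(j)=1$.

Second, for each type $t$, let $y_t(j):=(e'_j-e_j)\mu_t(j)$.

Third, there is an attribute for each *strip*. A strip of type $(\text{row},\xi)$ is a set of columns $\{\kappa,\kappa+\xi\}$, and it contains one link of that type in each row. A strip of type $(\text{column},\xi)$ is a set of rows $\{\rho,\rho+\xi\}$, and it contains one link of that type in each column.

For a strip $\theta$, define $\beta^\theta\in\mathbb Z^q$ as follows. If $\theta$ is a set of columns, $\beta^\theta$ equals $-1$ at the periods $\ell'_\kappa$ with $\kappa\in\theta$. If $\theta$ is a set of rows, $\beta^\theta$ equals $1$ at the periods $\ell_\rho$ with $\rho\in\theta$. All other entries are zero. If $\theta$ has type $t$, let
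$$w_\theta(j):=\bigl(\beta^\theta_{e_j}-\beta^\theta_{e'_j}\bigr)\mu_t(j).$$
Explicitly, for a row type, $w_\theta$ equals $s_im_t(v)$ on the carriers $(v,i,0)$ with $v$ in the strip. For a column type, it equals $s_im_t(v)$ on the carriers $(v,0,i)$ with $v$ in the strip. It vanishes on all other jobs.

These definitions give, for every job $j$ and every strip $\theta$ of type $t$,
$$(e'_j-e_j)\,w_\theta(j)=\bigl(\beta^\theta_{e_j}-\beta^\theta_{e'_j}\bigr)\,y_t(j).\tag{3}$$

For $z\in\{0,1\}^V$, the *canonical assignment* $x^z$ puts each carrier $(v,i,i')$ at its earlier end if $z_v=1$, and at its later end otherwise. Its twin goes to the other end, and each anchor goes to its own period.

**Lemma 4.** *The period sums of a canonical assignment $x^z$ are as follows.*

*i) Those of $g_0,\dots,g_4$ do not depend on $z$.*

*ii) Those of every $y_t$ are zero.*

*iii) Let $\theta$ be a strip of type $t$, and let $L$ be one of its links. If $t$ is a row type and $L$ lies in row $\rho$, then the sum of $w_\theta$ in period $\ell_\rho+i$ is*
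$$s_i\sum_{v\in L}m_t(v)z_v.$$
*If $t$ is a column type and $L$ lies in column $\kappa$, then the sum of $w_\theta$ in period $\ell'_\kappa+i$ is*
$$s_i\Bigl(\sum_{v\in L}m_t(v)-\sum_{v\in L}m_t(v)z_v\Bigr).$$
*In all periods not obtained in this way from a link of $\theta$, the sum of $w_\theta$ is zero.*

*Proof.* A carrier and its twin have the same values of $g_d$, and they occupy both ends. This proves i).

For ii), the contribution to period $\ell_\rho+i$ of a variable $v$ in cell $(\rho,\kappa)$ is
$$z_v\,s_i\,m_t(v)\sum_{i'=0}^2s_{i'}\,(\ell'_\kappa+i'-\ell_\rho-i).$$
This is zero because $\sum_{i'}s_{i'}=\sum_{i'}i's_{i'}=0$. The periods of the columns are symmetric, and any remaining period contains only an anchor.

The two formulas in iii) follow from the explicit description of $w_\theta$. In any other period, a variable contributes either nothing or $(s_0+s_1+s_2)m_t(v)=0$. □

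**Targets.** Every attribute $f$ gets a *target* $\hat f[\ell]$ in every period. For $g_d$ and $y_t$, the targets are the period sums in Lemma 4 i) and ii). For $w_\theta$, they are the expressions in Lemma 4 iii), with $\sum_{v\in L}m_t(v)z_v$ replaced by $\sigma(L)$. We write $\hat f[\le\ell]$ for their prefix sums.

Both the targets of $w_\theta$ and its canonical period sums consist of zeros and of blocks proportional to $(1,-2,1)$. The prefix sums of this block are $(1,-1,0)$. Hence
$$\sum_{\ell=1}^q\hat w_\theta[\le\ell]=0\qquad\text{and}\qquad\sum_{\ell=1}^q(w_\theta)_{x^z}[\le\ell]=0.\tag{4}$$
For the same reason, $\hat w_\theta[\le q]=0=\sum_jw_\theta(j)$. Thus $\hat f[\le q]=\sum_jf(j)$ for every attribute $f$.

**The instance.** Let $U:=n(q+1)^416^\lambda$ and $M:=4U$. The sum of an attribute over any set of jobs is at most $U$ in absolute value. So are all targets and their prefix sums.

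List the attributes as $f_1,\dots,f_{\tau+D}$. The $\tau\le2k|\Gamma|$ attributes $w_\theta$ come first. They are followed by the $y_t$, and finally by $g_0,\dots,g_4$, so $D=2|\Gamma|+5$. Put $u_1:=0$, and for all jobs $j$ and periods $\ell$ define
$$p_j:=\sum_{i=1}^{D}f_{\tau+i}(j)M^{i-1},\qquad u_{\ell+1}:=u_\ell+\sum_{i=1}^{D}\hat f_{\tau+i}[\ell]M^{i-1},$$
$$a_j:=\sum_{i=1}^{\tau+D}f_i(j)M^{i-1},\qquad b_\ell:=\sum_{i=1}^{\tau+D}\hat f_i[\ell]M^{i-1}.$$

The leading attribute $g_4$ equals 1 on every job, and its targets are positive because of the anchors. By Observation 3, all $p_j$, $a_j$, $b_\ell$ and $u_{\ell+1}-u_\ell$ are positive. Moreover, $B_q=\sum_ja_j$, and the auxiliary number $u_{q+1}$ equals $P$. So we have an instance of $MCP^1_q$ satisfying Assumption 1.

For any set $K$ of jobs,
$$a(K)-B_\ell=M^\tau\bigl(p(K)-u_{\ell+1}\bigr)+\sum_{i=1}^\tau\bigl(f_i(K)-\hat f_i[\le\ell]\bigr)M^{i-1}.\tag{5}$$
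The last sum is less than $M^\tau$ in absolute value. Therefore
$$a(K)\le B_\ell\quad\Longrightarrow\quad p(K)\le u_{\ell+1}.\tag{6}$$

**Lemma 5.** *Let $x$ be a feasible assignment with $C(x)=P$. Then $x$ puts every job at one of its ends, and every period sum of every attribute equals its target.*

*Proof.* From $C(x)=P$ we get $p_x[\le\ell]\ge u_{\ell+1}$ for all $\ell$, and by (6) equality holds. By Observation 3, the prefix sums of all $y_t$ and $g_d$ equal those of their targets. Hence so do the period sums.

By (2),
$$\sum_j(x_j-e_j)^2(x_j-e'_j)^2=\sum_{\ell=1}^q\sum_{d=0}^4\ell^d\,(g_d)_x[\ell].$$
The right-hand side is the same as for a canonical assignment, where the left-hand side is zero. Thus $x_j\in\{e_j,e'_j\}$ for every job.

Now fix a strip $\theta$ of type $t$, and consider
$$\Phi(x):=\sum_{\ell=1}^q(w_\theta)_x[\le\ell]-\sum_{\ell=1}^q\beta^\theta_\ell\,(y_t)_x[\ell].$$
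Moving a job $j$ from $e'_j$ to $e_j$ increases the first sum by $(e'_j-e_j)w_\theta(j)$, and the second by $(\beta^\theta_{e_j}-\beta^\theta_{e'_j})y_t(j)$. These amounts are equal by (3). So $\Phi$ has the same value on all assignments that put each job at one of its ends.

On a canonical assignment $\Phi$ is zero, by (4) and Lemma 4 ii). Since all $(y_t)_x[\ell]$ vanish, we obtain
$$\sum_{\ell=1}^q(w_\theta)_x[\le\ell]=0=\sum_{\ell=1}^q\hat w_\theta[\le\ell].\tag{7}$$

Suppose that some attribute has a prefix sum different from that of its targets, and let $f_i$ be such an attribute with $i$ largest. Then $i\le\tau$. By (7), there is a period $\ell$ with $(f_i)_x[\le\ell]>\hat f_i[\le\ell]$. Apply (5) to the set $K$ of jobs in periods $1,\dots,\ell$. The leading non-zero digit is positive, so $a_x[\le\ell]>B_\ell$ by Observation 3. This contradicts feasibility. □

**Theorem 1.** *Given a grid system with parameters $(k,\Gamma,\lambda)$ and a number $q\ge6k$, one can construct in time $\mathrm{poly}(|V|,q,\lambda)$ an instance of $MCP^1_q$ with*
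$$n=18|V|+q\qquad\text{and}\qquad\log P=O\bigl(|\Gamma|(\lambda+\log n)\bigr),$$
*such that $C^*_{\max}=P$ if the system is solvable, and $C^*_{\max}\ge P+1$ otherwise. The implied constant is absolute.*

*Proof.* We use the instance above. The size bounds follow from $\log_2M=4\lambda+O(\log n)$ and $P\le nM^D$.

Suppose that $z$ solves the system. By Lemma 4 and (1), the assignment $x=x^z$ meets all targets. Hence $a_x[\le\ell]=B_\ell$ and $p_x[\le\ell]=u_{\ell+1}$ for all $\ell$. So $x$ is feasible and $C(x)=P$.

Conversely, suppose that $C^*_{\max}<P+1$. By Observation 1 and integrality, some feasible $x$ has $C(x)=P$, and Lemma 5 applies to it. Let $z_v:=1$ if the carrier $(v,0,0)$ is at its earlier end, and $z_v:=0$ otherwise. Take any link $L$, of type $t$, and let $\theta$ be the strip of type $t$ containing it.

a) Let $L$ be a row link in row $\rho$. A job in period $\ell_\rho$ on which $w_\theta$ is non-zero must be a carrier $(v,0,0)$ with $v\in L$. So the period sum is $\sum_{v\in L}m_t(v)z_v$, while its target is $\sigma(L)$.

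b) Let $L$ be a column link in column $\kappa$. In the same way, the sum of $w_\theta$ in period $\ell'_\kappa$ is $\sum_{v\in L}m_t(v)(1-z_v)$, while its target is $\sum_{v\in L}m_t(v)-\sigma(L)$.

In both cases (1) follows, so $z$ solves the system. □

We can now prove the main result.

**Theorem 2.** *Assume ETH. There is an absolute constant $c>0$ with the following properties.*

*i) For every fixed $q\ge6$, $MCP^1_q$ has no approximation scheme of running time $(1/\varepsilon)^{cq^2}\mathrm{poly}(|I|)$. The polynomial may depend on $q$.*

*ii) If $q$ is part of the input, there is no approximation scheme of running time $2^{cq^2+\mathrm{polylog}(|I|/\varepsilon)}$, and none of running time $2^{q^\gamma\mathrm{polylog}(|I|/\varepsilon)}$ with a constant $\gamma<2$.*

*Proof.* Let $\varphi$ be a sparse formula with $\nu\ge2$ variables. We apply Lemma 3 and Theorem 1, and run the scheme with $\varepsilon:=1/(2qP)$. The makespan returned is less than $P+1$ if and only if $\varphi$ is satisfiable.

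i) Let $k$ be the largest power of two with $6k\le q$, so that $k>q/12$. Use Lemma 3 i). As $q$ is fixed, the construction takes time polynomial in $\nu$. We have $\log P=O(\nu/k^2+k^2+k\log n)$, and therefore
$$\log_2(1/\varepsilon)\le c_1\nu/q^2+c_2\log_2\nu,$$
where $c_1$ is absolute and $c_2$ depends only on $q$. The scheme decides $\varphi$ in time $2^{cc_1\nu}\mathrm{poly}(\nu)$. This contradicts ETH if $cc_1<\eta$.

ii) Let $k$ be the smallest power of two with $k^2\ge3\nu$, and let $q:=6k$. Then $q^2\le432\nu$. Use Lemma 3 ii). The construction takes time polynomial in $\nu$, and $\log(1/\varepsilon)=O(\log^2\nu)$. The first running time is at most $2^{432c\nu+o(\nu)}$, which contradicts ETH if $432c<\eta$. The second is $2^{o(\nu)}$. □

**Corollary 1.** *Assuming ETH, both parts of Theorem 2 also hold for $DTP^1_q$ with the shifted objective, and for $IKP_q$.*

*Proof.* For $DTP^1_q$, apply Lemma 1.

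For $IKP_q$, regard the jobs of our instance as items, and the numbers $B_\ell$ as capacities. By (6), every solution has value at most $\sum_\ell u_{\ell+1}\le qP$. The value $\sum_\ell u_{\ell+1}$ is attained exactly when $p(K_\ell)=u_{\ell+1}$ for all $\ell$. Such chains correspond to the feasible assignments with $C(x)=P$. With $\varepsilon=1/(2qP)$ an approximation scheme returns an optimal solution, so the proof of Theorem 2 applies unchanged. □

**Remark 1.** Under ETH, the same proof excludes exact algorithms of running time $P^{cq^2}\mathrm{poly}(|I|)$ for fixed $q\ge6$. This is consistent with Observation 2, because our requirements have many more digits than our processing times.

## 7. An approximation scheme for $MCP^1_q$

We round the processing times, keep the requirements exact, and list the undominated assignments. The following lemma bounds their number.

A *pattern* is a set $Z$ of jobs, together with a pair of distinct periods for each job of $Z$. A family of assignments *shatters* the pattern if each of the $2^{|Z|}$ ways of choosing from these pairs extends to a member of the family.

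**Lemma 6** (cf. [15, 21]). *A family $\mathcal H$ of assignments shatters at least $|\mathcal H|$ patterns.*

*Proof.* We use induction on the number of jobs, the case of no jobs being trivial. Let $\mathcal H'$ be the family obtained by deleting the last job. For $\ell<\ell'$, let $\mathcal H_{\ell\ell'}$ consist of the members of $\mathcal H'$ that extend to $\mathcal H$ both by $\ell$ and by $\ell'$. Since $m\le1+\binom m2$ for every integer $m\ge1$,
$$|\mathcal H|\le|\mathcal H'|+\sum_{\ell<\ell'}|\mathcal H_{\ell\ell'}|.$$
Every pattern shattered by $\mathcal H'$ is shattered by $\mathcal H$. So is every pattern shattered by $\mathcal H_{\ell\ell'}$, after adding the last job with the pair $\{\ell,\ell'\}$. All these patterns are distinct. □

**Lemma 7.** *Let $n\ge2$ and $0<\delta\le1$. In time $(n/\delta)^{O(q^2\log n)}\mathrm{poly}(|I|)$ one can compute a list of feasible assignments with the following property. For every feasible $x$, some $x'$ in the list satisfies $p_{x'}[\le\ell]\ge p_x[\le\ell]-\delta P$ for all $\ell$.*

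*Proof.* Put $\tilde p_j:=\lfloor np_j/(\delta P)\rfloor$ and $N:=\sum_j\tilde p_j\le n/\delta$. Put $\tilde a_j:=2^na_j+2^{j-1}$. Distinct sets of jobs have distinct sums of $\tilde a$, and $\tilde a(K')\le\tilde a(K)$ implies $a(K')\le a(K)$.

Consider the assignments of the jobs $1,\dots,i$. We say that $x'\ne x$ *dominates* $x$ if
$$\tilde p_{x'}[\ell]=\tilde p_x[\ell]\quad\text{and}\quad\tilde a_{x'}[\le\ell]\le\tilde a_x[\le\ell]\qquad\text{for all }\ell.$$
This is a strict partial order. Let $\mathcal E_i$ be the set of undominated assignments. Deleting job $i$ from a member of $\mathcal E_i$ gives a member of $\mathcal E_{i-1}$. So we obtain $\mathcal E_i$ by extending $\mathcal E_{i-1}$ in all possible ways, and removing the dominated extensions.

Our list consists of the feasible members of $\mathcal E_n$. Any feasible $x$ equals, or is dominated by, some $x'\in\mathcal E_n$. This $x'$ is feasible, and its rounded prefix sums equal those of $x$. The stated inequality follows.

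It remains to bound $|\mathcal E_i|$. Suppose that $\mathcal E_i$ shatters a pattern in which more than $\log_2(N+1)$ jobs have the same pair $\ell<\ell'$. Two distinct subsets of these jobs have the same sum of $\tilde p$. Removing their common part, we get disjoint sets $X,Y$ with $\tilde p(X)=\tilde p(Y)$ and, say, $\tilde a(X)>\tilde a(Y)$. Some member of $\mathcal E_i$ puts $X$ in period $\ell$ and $Y$ in period $\ell'$. Exchanging $X$ and $Y$ gives an assignment that dominates it, a contradiction.

Thus each pair of periods is used by at most $\log_2(N+1)$ jobs of a shattered pattern. By Lemma 6,
$$|\mathcal E_i|\le(n+1)^{\binom q2\log_2(N+1)}=(N+1)^{\binom q2\log_2(n+1)}.\qquad□$$

**Theorem 3.** *For $n\ge 2$, each of $MCP^1_q$, $DTP^1_q$ with the shifted objective, and $IKP_q$ has an approximation scheme of running time $(|I|/\varepsilon)^{O(q^2\log n)}$.*

*Proof.* For $MCP^1_q$, apply Lemma 7 with $\delta=\varepsilon$. The best assignment in the list has $C(x')\le C^*_{\max}+\varepsilon P\le(1+\varepsilon)C^*_{\max}$. Lemma 1 transfers the result to $DTP^1_q$.

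For $IKP_q$, discard the items heavier than $B_q$, so that the optimum is at least $P/n$. The case $P=0$ is trivial. Add a period of unlimited capacity for the items never packed, and apply Lemma 7 with $\delta=\varepsilon/(2qn)$. The loss is at most $q\delta P$, which is at most $\varepsilon/2$ times the optimum. □

**Corollary 2.** *Assume ETH. Each of the three problems has an approximation scheme of running time $2^{q^\gamma\mathrm{polylog}(|I|/\varepsilon)}$ if and only if $\gamma\ge2$.*

*Proof.* Combine Theorem 2 ii), Corollary 1 and Theorem 3. □

## 8. Conclusions

Under ETH, the number of supply dates enters the exponent of an approximation scheme quadratically, although it enters that of the exact dynamic program linearly. Our two bounds have the same source. In the reduction, each of $\Theta(q^2)$ pairs of periods holds $\Omega(\log P)$ bits of a truth assignment when $q$ is fixed. In the algorithm, no pair of periods supports more than logarithmically many independent choices.

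Two questions remain. Can the factor $\log n$ be removed from the exponent in Theorem 3? This would give an FPTAS for every fixed $q$, whose degree would be optimal up to a constant factor under ETH. And how does the best running time depend on $\varepsilon$ when $q$ is unrestricted?
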